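# Sharp comparison of structure preserving and real Kaczmarz methods for solving quaternion linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare structure preserving Kaczmarz methods for a quaternion linear system with the same methods on its real counterpart. If rows are selected independently of the iterates, and uniformly within each quaternion equation, then the real method has exactly the mean squared error of the quaternion method in which each correction is kept with probability $1/4$. For consistent systems and fixed sampling probabilities, the ratio of the mean-square convergence gaps is therefore exactly four. For general blocks of $d$ orthonormal rows, we show that this ratio has the sharp range $[d^2/(2d-1),d]$. We also prove a converse. A connected block system of rank greater than $2d$ satisfies the corresponding identity, for every order of the blocks and all orthonormal bases in them, only if it is a real, complex or quaternion matrix equation. For relaxed greedy selection, the ratio of the guaranteed one-step decreases lies in $[1,4]$, and in $[256/(9\pi^2),4]$ when the rows are independent. These constants are best possible.

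2020 *Mathematics Subject Classification.* Primary 65F10; Secondary 15B33, 17C20.

*Keywords.* Quaternion linear systems, Randomized Kaczmarz iteration, Structure preserving algorithm, Relaxed greedy selection, Jordan algebra.

## 1. Introduction

Signal filtering and color image restoration lead to linear systems over the quaternion skew-field $\mathbb Q$, see [7, 15]. Such a system has the form

$$\mathbf A\mathbf x=\mathbf c,\qquad \mathbf A\in\mathbb Q^{m\times n},\quad \mathbf c\in\mathbb Q^m. \tag{1}$$

It is equivalent to the real system

$$\mathscr R(\mathbf A)\mathscr R(\mathbf x)_c=\mathscr R(\mathbf c)_c, \tag{2}$$

where $\mathscr R(\mathbf A)\in\mathbb R^{4m\times4n}$ is the real counterpart of $\mathbf A$ and the subscript $c$ denotes the first block column.

System (2) can be solved by the randomized Kaczmarz (RK) method of Strohmer and Vershynin [12], or by the greedy and relaxed greedy (RGRK) variants of Bai and Wu [2, 3]. Recently, Zheng, Ding and Huang [15] studied the structure preserving versions QRK and QRGRK, which act directly on (1), and added Polyak's momentum. In their Table 1, RGRK takes between 2.0 and 2.7 times as many steps as QRGRK. Their theorems bound the errors of the quaternion methods but do not compare the two approaches. We ask how much is gained by preserving the structure, and whether the answer is special to quaternions.

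A quaternion equation is a block of four orthogonal real equations, so the closest earlier work concerns block methods. Needell and Tropp [10, Section 1.6] compared upper bounds for the block and single-row methods. For blocks of $d$ orthonormal rows, these bounds suggest a gain of $d$. The true convergence gap, however, is only known to lie between the gap in the bound and twice that value, as follows from the formula for the expected error in [5]. These results therefore place the gain in $[d/2,2d]$, that is, between 2 and 8 for quaternions. Agaskar, Wang and Lu [1] gave an exact formula for the mean squared error of RK, which is our starting point for general blocks.

Our contributions are as follows.

- For selection independent of the iterates, we prove an exact identity between the real and quaternion methods (Theorem 3.1). It allows any right-hand side, step size and momentum. For consistent systems with fixed probabilities, the gain of QRK over RK is exactly 4 (Corollary 3.2).
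- For blocks of $d$ orthonormal rows, we prove that the gain has the sharp range $[d^2/(2d-1),d]$ (Theorem 4.1). Thus quaternion equations achieve the largest gain possible for orthonormal blocks of four rows.
- We classify the connected block systems of rank greater than $2d$ for which the identity holds in every block order and all orthonormal bases. They are the matrix equations over $\mathbb R$, $\mathbb C$ and $\mathbb Q$ (Theorem 4.3).
- For relaxed greedy selection, we find the sharp range of the ratio of guaranteed decreases (Theorem 5.1). Under the maximal residual rule, this is also the limiting ratio of worst-case iteration counts as the step size tends to zero (Theorem 5.2).

Section 2 fixes the notation. Sections 3, 4 and 5 treat the QRK method, general orthonormal blocks and the QRGRK method, respectively. Section 6 gives exact examples which establish sharpness, and Section 7 contains the conclusions.

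## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$ and $\mathcal E=\{1,\mathbf i,\mathbf j,\mathbf k\}$. The real components of a quaternion $\mathbf q$ are $[\mathbf q]_{\mathbf u}=\Re(\bar{\mathbf u}\mathbf q)$ for $\mathbf u\in\mathcal E$. We write $|\mathbf q|_1$ and $|\mathbf q|_\infty$ for the sum and the maximum of their absolute values. We regard $\mathbb Q^n$ as $\mathbb R^{4n}$ with the inner product $\Re(\mathbf y^*\mathbf x)$.

Assume that $\mathbf A$ has no zero row. Write its $i$th row as $\|\mathbf A_{i,:}\|\mathbf a_i^*$, so that $\|\mathbf a_i\|=1$, and put

$$\mathbf r_i(\mathbf x)=\mathbf c_i/\|\mathbf A_{i,:}\|-\mathbf a_i^*\mathbf x .$$

Up to signs, ordering and row scaling, (2) consists of the $4m$ equations $[\mathbf r_i(\mathbf x)]_{\mathbf u}=0$. Their unit normals are $\mathbf a_i\mathbf u$, and the four normals belonging to one index $i$ are orthonormal.

With step size $\alpha$ and momentum $\beta$, the quaternion and real iterations are

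$$\mathbf x^{k+1}=\mathbf x^k+\alpha\,\mathbf a_{i_k}\mathbf r_{i_k}(\mathbf x^k)+\beta(\mathbf x^k-\mathbf x^{k-1}), \tag{3}$$

$$\mathbf y^{k+1}=\mathbf y^k+\alpha\,\mathbf a_{i_k}\mathbf u_k[\mathbf r_{i_k}(\mathbf y^k)]_{\mathbf u_k}+\beta(\mathbf y^k-\mathbf y^{k-1}), \tag{4}$$

where $\mathbf x^{-1}=\mathbf x^0=\mathbf y^{-1}=\mathbf y^0$. QRK and RK take $\alpha=1$ and $\beta=0$. They draw $i_k$ independently with probabilities $\|\mathbf A_{i,:}\|^2/\|\mathbf A\|_F^2$, and RK draws $\mathbf u_k$ uniformly from $\mathcal E$. For a consistent system, errors are measured from the solution nearest to the starting point, so they lie in $\mathrm{Range}(\mathbf A^*)$.

Next we describe the general real setting. A *block system* is a family of $d$-dimensional subspaces $V_1,\dots,V_m$ which together span $\mathbb R^N$. We call $N$ its rank. Each $V_i$ has an orthonormal basis $w_{i1},\dots,w_{id}$ and an orthogonal projector $P_i$. Once block $i$ is chosen:

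- the *block method* replaces the error $e$ by $(I-P_i)e$;
- the *single-row method* replaces $e$ by $(I-w_{is}w_{is}^T)e$, with $s$ uniform in $[d]$.

QRK and RK are the case $d=4$, with $V_i=\mathbf a_i\mathbb Q$ inside $\mathrm{Range}(\mathbf A^*)$.

On the real symmetric matrices of order $N$, with the trace inner product, define

$$\mathcal B_i(X)=(I-P_i)X(I-P_i),\qquad \mathcal S_i(X)=\frac1d\sum_{s=1}^d(I-w_{is}w_{is}^T)X(I-w_{is}w_{is}^T).$$

Suppose that blocks are drawn independently with probabilities $p_i>0$. Put $\mathcal T_B=\sum_ip_i\mathcal B_i$ and $\mathcal T_S=\sum_ip_i\mathcal S_i$. For either method, conditioning on successive steps gives the formula of [1],

$$\mathbb E\|e^k\|^2=(e^0)^T\mathcal T^k(I)e^0 .$$

The *convergence factor* is $\rho=\max_{e^0}\limsup_k(\mathbb E\|e^k\|^2)^{1/k}$, and the *gap* is $\gamma=1-\rho$. We call $\gamma_B/\gamma_S$ the *gain*. The following Perron–Frobenius property is standard.

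**Lemma 2.1.** *For either method, $\rho<1$ is the largest eigenvalue of $\mathcal T$, and it has a positive semidefinite eigenvector. Moreover, $\mathbb E\|e^k\|^2\le\sqrt N\rho^k\|e^0\|^2$, and there are $e^0$ and $c>0$ with $\mathbb E\|e^k\|^2\ge c\rho^k$ for all $k$.*

*Proof.* The operator $\mathcal T$ is an average of orthogonal projectors on the space of symmetric matrices, and it preserves the semidefinite order. Let $\lambda\in[0,1]$ be its largest eigenvalue. An eigenvector for the eigenvalue 1 would annihilate every $w_{is}$, so $\lambda<1$. The case $\lambda=0$ is trivial.

Otherwise, take an eigenvector $X$ for $\lambda$ with $\|X\|_2=1$. From $-I\preceq X\preceq I$ we get $\|\mathcal T^k(I)\|_2\ge\lambda^k$. Hence $X_0=\lim_k\lambda^{-k}\mathcal T^k(I)$ is a nonzero positive semidefinite eigenvector. Finally,

$$\lambda^kX_0/\|X_0\|_2\preceq\mathcal T^k(I)\preceq\sqrt N\lambda^kI .$$

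This gives both estimates and $\rho=\lambda$. □

## 3. The QRK method

In this section, we show that the real iteration behaves in mean square like a quaternion iteration which omits three quarters of its corrections. Let $\xi_0,\xi_1,\dots$ be independent, equal to 1 with probability $1/4$ and to 0 otherwise. Starting from $\mathbf z^{-1}=\mathbf z^0=\mathbf x^0$, define

$$\mathbf z^{k+1}=\mathbf z^k+\alpha\,\xi_k\,\mathbf a_{i_k}\mathbf r_{i_k}(\mathbf z^k)+\beta(\mathbf z^k-\mathbf z^{k-1}). \tag{5}$$

A *Hermitian quadratic* is a function $f(\mathbf x)=\mathbf x^*\mathbf H\mathbf x+\Re(\mathbf g^*\mathbf x)+h$, where $\mathbf H=\mathbf H^*$ is a quaternion matrix and $h\in\mathbb R$. The squared error $\|\mathbf x-\mathbf x_*\|^2$ and the squared residual $\|\mathbf c-\mathbf A\mathbf x\|^2$ are examples.

**Theorem 3.1.** *Let $\mathbf c\in\mathbb Q^m$ and $\alpha,\beta\in\mathbb R$ be arbitrary. Let the $\mathbf u_k$ be independent and uniform in $\mathcal E$. Let $(i_k)$ be any fixed or random sequence independent of $(\mathbf u_k)$ and $(\xi_k)$. Then the iterates* (4) *and* (5) *satisfy*

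$$\mathbb E f(\mathbf y^k)=\mathbb E f(\mathbf z^k)$$

*for every $k\ge0$ and every Hermitian quadratic $f$.*

*Proof.* By conditioning, we may fix the sequence $(i_k)$. For $\mathbf w=(\mathbf x,\mathbf x')\in\mathbb Q^{2n}$, put

$$\Phi\mathbf w=((1+\beta)\mathbf x-\beta\mathbf x',\ \mathbf x),\qquad \mathbf v_i=(\alpha\mathbf a_i,0).$$

One step of (4) and one step of (5) have the transition operators

$$(\mathcal M_iF)(\mathbf w)=\frac14\sum_{\mathbf u\in\mathcal E}F\big(\Phi\mathbf w+\mathbf v_i\mathbf u[\mathbf r_i(\mathbf x)]_{\mathbf u}\big),$$

$$(\mathcal N_iF)(\mathbf w)=\frac34F(\Phi\mathbf w)+\frac14F\big(\Phi\mathbf w+\mathbf v_i\mathbf r_i(\mathbf x)\big).$$

Let $F$ be a Hermitian quadratic on $\mathbb Q^{2n}$ with matrix $\mathbf H$. The quaternion $\eta=\mathbf v_i^*\mathbf H\mathbf v_i$ equals its conjugate and is therefore real. Hence, for fixed $\mathbf w$,

$$F(\Phi\mathbf w+\mathbf v_i\mathbf q)=F(\Phi\mathbf w)+\lambda(\mathbf q)+\eta|\mathbf q|^2,$$

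where $\lambda$ is real-linear. Since $\sum_{\mathbf u}\mathbf u[\mathbf q]_{\mathbf u}=\mathbf q$ and $\sum_{\mathbf u}[\mathbf q]_{\mathbf u}^2=|\mathbf q|^2$, we obtain $\mathcal M_iF=\mathcal N_iF$.

Both arguments of $F$ in $\mathcal N_iF$ have the form $\mathbf B\mathbf w+\mathbf b$ with a quaternion matrix $\mathbf B$. Thus $\mathcal N_iF$ is again a Hermitian quadratic. By induction,

$$\mathcal M_{i_0}\cdots\mathcal M_{i_{k-1}}F=\mathcal N_{i_0}\cdots\mathcal N_{i_{k-1}}F .$$

Taking $F(\mathbf x,\mathbf x')=f(\mathbf x)$ completes the proof. □

**Corollary 3.2.** *In Theorem* 3.1*, let $\beta=0$ and let the $i_k$ be independent with fixed probabilities $p_i>0$. Then*

$$\mathbb Ef(\mathbf y^k)=\sum_{j=0}^k\binom kj\Big(\frac14\Big)^j\Big(\frac34\Big)^{k-j}\mathbb Ef(\mathbf x^j). \tag{6}$$

*If, in addition,* (1) *is consistent and $\alpha=1$, then the convergence factors $\rho_Q$ of* (3) *and $\rho_R$ of* (4) *satisfy*

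$$1-\rho_Q=4(1-\rho_R).$$

*Proof.* Given that exactly $j$ of $\xi_0,\dots,\xi_{k-1}$ equal 1, the vector $\mathbf z^k$ has the distribution of $\mathbf x^j$. This proves (6). Inserting the two estimates of Lemma 2.1 into (6) gives $\rho_R=\frac34+\frac14\rho_Q$. □

**Remark 3.3.** With the usual quaternion product and precomputed row norms, a dense QRK step takes about $32n$ real multiplications, and an RK step takes about $8n$. The rows of $\mathscr R(\mathbf A)$ are signed rearrangements of the components of the rows of $\mathbf A$, so they need no extra storage. Since

$$0\le\rho_R^4-\rho_Q=O\big((1-\rho_Q)^2\big),$$

the two methods are equally efficient per multiplication, to first order in the gap.

## 4. The block method with orthonormal rows

In this section, we study the role of the algebra. We first determine the possible gains, and then find the block systems which satisfy an identity like that of Theorem 3.1.

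**Theorem 4.1.** *For every block system and all probabilities $p_i>0$,*

$$\frac{d^2}{2d-1}\le\frac{\gamma_B}{\gamma_S}\le d. \tag{7}$$

*Equality holds on the right if and only if $\mathcal T_B$ has an eigenvector $X$ for $\rho_B$ such that $w_{is}^TXw_{it}=0$ for all $i$ and all $s\ne t$. Both bounds are best possible for every $d$.*

*Proof.* Let $D_B(X)=\langle X,X-\mathcal T_BX\rangle$ and $D_S(X)=\langle X,X-\mathcal T_SX\rangle$. By Lemma 2.1, the gaps are the minima of these forms over $\|X\|_F=1$. Expansion gives

$$D_B(X)=\sum_ip_i\Big(2\|XP_i\|_F^2-\|P_iXP_i\|_F^2\Big),$$

$$d\,D_S(X)=\sum_ip_i\Big(2\|XP_i\|_F^2-\sum_s(w_{is}^TXw_{is})^2\Big). \tag{8}$$

Therefore

$$d\,D_S(X)=D_B(X)+\sum_ip_i\sum_{s\ne t}(w_{is}^TXw_{it})^2 .$$

This proves the upper bound and the equality condition.

For the lower bound, let $X\succeq0$ minimize $D_B$, as Lemma 2.1 permits. The Cauchy–Schwarz inequality and $P_iXP_i\succeq0$ give

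$$\sum_s(w_{is}^TXw_{is})^2\ge\frac{(\operatorname{tr}P_iXP_i)^2}{d}\ge\frac{\|P_iXP_i\|_F^2}{d}.$$

If $0\le b\le a$, then $2a-b/d\le(2-1/d)(2a-b)$. Apply this with $a=\|XP_i\|_F^2$ and $b=\|P_iXP_i\|_F^2$. We get

$$d\gamma_S\le d\,D_S(X)\le(2-1/d)\gamma_B .$$

Sharpness is shown in Example 6.1. □

**Corollary 4.2.** *Let* (1) *be consistent. Regroup the normalized rows of $\mathscr R(\mathbf A)$ into orthonormal blocks of four, with repetitions allowed. Choose block probabilities for which the associated single-row method is* RK*. Then the convergence factor of this block method is at least that of* QRK*.*

*Proof.* By Theorem 4.1 its gap is at most $4(1-\rho_R)$, which equals $1-\rho_Q$ by Corollary 3.2. □

We now turn to the converse of Theorem 3.1. We need three definitions.

A block system is *exact* if the single-row method has the same mean squared error as the block method in which each step is performed, independently, with probability $1/d$. This is required for every initial error, every finite sequence of blocks and every choice of orthonormal bases in the $V_i$. In terms of $\mathcal L_i=(1-1/d)\,\mathrm{id}+\mathcal B_i/d$, it means that

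$$\mathcal S_{i_1}\cdots\mathcal S_{i_k}(I)=\mathcal L_{i_1}\cdots\mathcal L_{i_k}(I). \tag{9}$$

A block system is *connected* if the $V_i$ cannot be divided into two nonempty, mutually orthogonal families. Every block system is an orthogonal sum of connected ones.

A block system is of *division algebra type* if there are $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb Q\}$, integers $n$ and $\ell$, unit vectors $v_i\in\mathbb K^n$, and a linear isometry of $\mathbb R^N$ onto $\mathbb K^{n\times\ell}$ which maps each $V_i$ onto $v_i\mathbb K^{1\times\ell}$. In other words, the blocks are the rows of a matrix equation $AX=C$ over $\mathbb K$ with $\ell$ right-hand sides. In this case $d=\ell\dim_{\mathbb R}\mathbb K$.

**Theorem 4.3.** *Every block system of division algebra type is exact. Conversely, an exact connected block system with $N>2d$ is of division algebra type.*

The proof extracts a Jordan algebra from (9). Scalar compressions such as (10) below are familiar from isoclinic subspaces and quantum error correction [9]. The use of reflections in Step 2 is borrowed from the theory of axial algebras [6]. Steps 3 and 4 adapt the coordinatization argument of Jordan, von Neumann and Wigner [8]. The only result we quote is Frobenius' theorem that a finite-dimensional associative real division algebra is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb Q$.

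*Proof.* **Step 1: a criterion for exactness.** Let $\mathcal W$ be the smallest linear space which contains $I$ and is invariant under all $\mathcal B_i$. It is spanned by the right-hand sides of (9), including the one for $k=0$, and it does not depend on the bases. We have

$$d\big(\mathcal S_i(X)-\mathcal L_i(X)\big)=\sum_s(w_{is}^TXw_{is})w_{is}w_{is}^T-P_iXP_i .$$

By induction on $k$, (9) holds for all sequences if and only if this expression vanishes for all $i$ and all $X\in\mathcal W$. Its vanishing says that $P_iXP_i$ is diagonal in the chosen basis of $V_i$. A symmetric operator which is diagonal in every orthonormal basis is scalar. Hence exactness is equivalent to

$$P_iXP_i\in\mathbb RP_i\qquad\text{for all }X\in\mathcal W,\ i\in[m]. \tag{10}$$

In a system of division algebra type, $P_i$ is left multiplication by $v_iv_i^*$. Every element of $\mathcal W$ is then left multiplication by a Hermitian matrix $H$ over $\mathbb K$. Since $v_i^*Hv_i$ is real, (10) holds. This proves the first assertion.

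From now on, assume (10), connectedness and $N>2d$.

**Step 2: a Jordan algebra.** We have $P_i=I-\mathcal B_i(I)\in\mathcal W$. The reflection $R_i=I-2P_i$ satisfies

$$R_iXR_i=2\mathcal B_i(X)+2P_iXP_i-X .$$

By (10), conjugation by $R_i$ preserves $\mathcal W$. Let $G$ be the group generated by the $R_i$, and put

$$\mathcal P=\{gP_ig^T: g\in G,\ i\in[m]\}.$$

Then $\mathcal P\subset\mathcal W$, and (10) remains true with any $P\in\mathcal P$ in place of $P_i$. For $P,P'\in\mathcal P$, the reflection $R=I-2P$ belongs to $G$, and

$$2(PP'+P'P)=P'+4PP'P-RP'R\in\operatorname{span}\mathcal P .$$

Thus the space $\mathcal J=\operatorname{span}(\mathcal P\cup\{I\})\subset\mathcal W$ is closed under $X\circ Y=XY+YX$. In particular, it contains all polynomials in each of its elements. Since $2XYX=X\circ(X\circ Y)-X^2\circ Y$, it also contains $XYX$ and, by polarization, $XYZ+ZYX$ for all $X,Y,Z\in\mathcal J$.

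**Step 3: a block decomposition.** Choose nonzero, mutually orthogonal projectors $E_1=P_1,E_2,\dots,E_n$ in $\mathcal J$ with sum $I$ and with $n$ as large as possible. Then

$$E_aXE_a\in\mathbb RE_a\qquad\text{for all }X\in\mathcal J .$$

For $a=1$ this is (10). If it failed for some $a>1$, a spectral projector of $E_aXE_a$ would split $E_a$ within $\mathcal J$, contrary to the choice of $n$.

For $a\ne b$, let $K_{ab}=E_a\mathcal JE_b$, so that $K_{ba}=K_{ab}^T$. If $Y=E_aXE_b\in K_{ab}$, then $Y+Y^T=E_aXE_b+E_bXE_a\in\mathcal J$. Squaring this element shows that $YY^T\in\mathbb RE_a$ and $Y^TY\in\mathbb RE_b$. Therefore each nonzero $Y\in K_{ab}$ is a multiple of an isometry from $\mathrm{Range}(E_b)$ onto $\mathrm{Range}(E_a)$.

If $a,b,c$ are distinct, $Y\in K_{ab}$ and $Z\in K_{bc}$, then $YZ=E_a\big((Y+Y^T)\circ(Z+Z^T)\big)E_c$. Hence

$$K_{ab}K_{bc}\subset K_{ac}. \tag{11}$$

It follows that "$a=b$ or $K_{ab}\ne\{0\}$" is an equivalence relation. Let $E$ be the sum of the $E_a$ over one class. Then $E\in\mathcal J$ commutes with $\mathcal J$. By (10), the projector $P_iE=P_iEP_i$ is either $0$ or $P_i$. So every $V_i$ lies in the range or the kernel of $E$. The $V_i$ span $\mathbb R^N$ and the system is connected, so $E=I$.

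Thus all $K_{ab}$ are nonzero and all $E_a$ have rank $d$. Consequently $N=nd$ and $n\ge3$.

**Step 4: coordinates.** For each $b>1$, identify $\mathrm{Range}(E_b)$ with $V_1\cong\mathbb R^d$ by an isometry in $K_{1b}$. The $K_{ab}$ become spaces of $d\times d$ matrices. By transposition and (11), each contains $I_d$. Another application of (11) gives

$$K_{ab}=K_{ac}=K_{cb}\qquad\text{for distinct }a,b,c .$$

Since $n\ge3$, all the $K_{ab}$ equal a single space $K$. It contains $I_d$ and is closed under products and transposition. Each nonzero element is a multiple of an orthogonal matrix and so has its inverse in $K$. By Frobenius' theorem, $K$ is isomorphic to some $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb Q\}$.

An imaginary unit $Y\in K$ satisfies $Y^2=-I_d$ and is a multiple of an orthogonal matrix. It is therefore orthogonal, and $Y^T=-Y$. Thus transposition is conjugation in $\mathbb K$.

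For a unit vector $w\in\mathbb R^d$, the map $Y\mapsto Yw$ is an isometry of $\mathbb K$ onto $Kw$. The orthogonal complement of $Kw$ is $K$-invariant. By induction, $\mathbb R^d$ is isometric to $\mathbb K^{1\times\ell}$, with $K$ acting by left multiplication. Hence $\mathbb R^N\cong\mathbb K^{n\times\ell}$, and every element of $\mathcal J$ acts as a Hermitian $n\times n$ matrix over $\mathbb K$.

Finally, let $v_i$ be a normalized nonzero column of the matrix representing $P_i$. This matrix is idempotent, so it fixes $v_i$. Therefore $v_i\mathbb K^{1\times\ell}\subset V_i$. Both spaces have real dimension $d$, so they are equal. □

**Corollary 4.4.** *Let a block system be exact with $N>2d$. If no proper nonzero subspace is invariant under all $P_i$, then $d\in\{1,2,4\}$.*

*Proof.* Such a system is connected, so Theorem 4.3 applies. The matrices supported on one column of $\mathbb K^{n\times\ell}$ form an invariant subspace. Hence $\ell=1$. □

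**Remark 4.5.** The condition $N>2d$ cannot be dropped, see Example 6.2. Nor is it enough to test exactness with a single sampling distribution. Indeed, if $\sum_ip_iP_i$ is a multiple of $I$, then so are all $\mathcal T_B^k(I)$ and $\mathcal T_S^k(I)$. The analogue of (6) for the squared error then holds whatever the blocks are.

## 5. The QRGRK method

Theorem 3.1 does not apply when the row is chosen from the residual. In this section, (1) is consistent, $\beta=0$, $0<\alpha<2$ and $p_i=\|\mathbf A_{i,:}\|^2/\|\mathbf A\|_F^2$. For $\theta\in[0,1]$, define

$$\varphi_Q(\mathbf e)=\theta\max_i|\mathbf a_i^*\mathbf e|^2+(1-\theta)\sum_ip_i|\mathbf a_i^*\mathbf e|^2,$$

$$\varphi_R(\mathbf e)=\theta\max_i|\mathbf a_i^*\mathbf e|_\infty^2+\frac{1-\theta}4\sum_ip_i|\mathbf a_i^*\mathbf e|^2 .$$

At the error $\mathbf e$, QRGRK [15] selects an index $i$ with $|\mathbf a_i^*\mathbf e|^2\ge\varphi_Q(\mathbf e)$. RGRK [3], applied to (2), selects a pair $(i,\mathbf u)$ with $[\mathbf a_i^*\mathbf e]_{\mathbf u}^2\ge\varphi_R(\mathbf e)$. Our results hold for any choice among these admissible rows.

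Let $\mu_Q(\theta)$ and $\mu_R(\theta)$ be the minima of $\varphi_Q$ and $\varphi_R$ over the unit vectors of $\mathrm{Range}(\mathbf A^*)$. Every step of either method satisfies

$$\|\mathbf e^{k+1}\|^2\le\big(1-\alpha(2-\alpha)\mu(\theta)\big)\|\mathbf e^k\|^2. \tag{12}$$

The fact that such bounds hold deterministically was observed by Su, Han, Zeng and Xie [13]. For $\theta=1$, $\mu$ is the constant used by Nutini et al. [11], and (12) is the best one-step bound.

**Theorem 5.1.** *For every $\theta\in[0,1]$, we have $1\le\mu_Q(\theta)/\mu_R(\theta)\le4$. If $\mathbf A$ has full row rank, then*

$$2.88\approx\frac{256}{9\pi^2}\le\frac{\mu_Q(\theta)}{\mu_R(\theta)}\le4 .$$

*For $\theta=1$, none of these constants can be improved.*

The proof rounds the residual after multiplying it by a random unit quaternion. This idea is related to randomized rounding in quadratic optimization [4, 14].

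*Proof.* The first assertion follows from $\varphi_R\le\varphi_Q\le4\varphi_R$.

Suppose that $\mathbf A$ has full row rank. Let $\mathbf e\in\mathrm{Range}(\mathbf A^*)$ be a unit minimizer of $\varphi_Q$, and put $\mathbf b_i=\mathbf a_i^*\mathbf e$. Define

$$\mathbf s(\mathbf q)=\frac12\sum_{\mathbf u\in\mathcal E}\mathbf u\operatorname{sign}[\mathbf q]_{\mathbf u},\qquad \operatorname{sign}0=1 .$$

Then $|\mathbf s(\mathbf q)|=1$ and $|\mathbf s(\mathbf q)|_\infty=1/2$. For each unit quaternion $\mathbf q$, there is a unique $\mathbf e_{\mathbf q}\in\mathrm{Range}(\mathbf A^*)$ such that

$$\mathbf a_i^*\mathbf e_{\mathbf q}=|\mathbf b_i|\,\mathbf s(\mathbf b_i\mathbf q),\qquad i\in[m].$$

By construction, $\varphi_R(\mathbf e_{\mathbf q})=\varphi_Q(\mathbf e)/4=\mu_Q(\theta)/4$.

Now let $\mathbf q$ be uniform on the unit sphere of $\mathbb Q$. Each component has density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$, so its mean absolute value is $4/(3\pi)$. By symmetry,

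$$\mathbb E[\mathbf s(\mathbf q)\bar{\mathbf q}]=\frac12\cdot4\cdot\frac4{3\pi}=\frac8{3\pi}.$$

For $\mathbf b_i\ne0$, substitute $\mathbf q'=\mathbf b_i\mathbf q/|\mathbf b_i|$, which is also uniform. This gives

$$\mathbf a_i^*\,\mathbb E[\mathbf e_{\mathbf q}\bar{\mathbf q}]=\mathbb E[\mathbf s(\mathbf q')\bar{\mathbf q}']\,\mathbf b_i=\frac8{3\pi}\mathbf b_i .$$

The two outer terms are also equal when $\mathbf b_i=0$. Since $\mathbb E[\mathbf e_{\mathbf q}\bar{\mathbf q}]\in\mathrm{Range}(\mathbf A^*)$, it follows that $\mathbb E[\mathbf e_{\mathbf q}\bar{\mathbf q}]=\frac8{3\pi}\mathbf e$. Hence $\|\mathbf e_{\mathbf q}\|\ge8/(3\pi)$ for some $\mathbf q$, and

$$\mu_R(\theta)\le\frac{\varphi_R(\mathbf e_{\mathbf q})}{\|\mathbf e_{\mathbf q}\|^2}\le\frac{9\pi^2}{256}\mu_Q(\theta).$$

Sharpness is shown in Example 6.4. □

Next we relate these constants to iteration counts. For $0<\delta<1$, let $k(\delta)$ be the least $k$ such that $\|\mathbf e^k\|\le\delta\|\mathbf e^0\|$ for every starting point and every admissible choice of rows. We write $k_Q$ and $k_R$ for the two methods.

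**Theorem 5.2.** *For either method, with $\sigma^2=\mu(1)$,*

$$\frac{(2-\alpha)(1-\delta)}{\alpha(1+\delta)\sigma^2}\le k(\delta)\le\left\lceil\frac{2\ln(1/\delta)}{\alpha(2-\alpha)\mu(\theta)}\right\rceil. \tag{13}$$

*If $\theta=1$, then for fixed $\mathbf A$ and $\delta$,*

$$\lim_{\alpha\to0}\frac{k_R(\delta)}{k_Q(\delta)}=\frac{\mu_Q(1)}{\mu_R(1)} .$$

*Proof.* The upper bound follows from (12).

Let $\mathcal D=\{\mathbf a_i\mathbf q:i\in[m],\ |\mathbf q|=1\}$ for QRGRK, and $\mathcal D=\{\pm\mathbf a_i\mathbf u:i\in[m],\ \mathbf u\in\mathcal E\}$ for RGRK. With the real inner product, both iterations take the form

$$e^{k+1}=e^k-\alpha t_kw_k,\qquad w_k\in\mathcal D,\quad t_k=\langle w_k,e^k\rangle\ge0 .$$

Start from a unit vector $e^0=v\in\mathrm{Range}(\mathbf A^*)$ with $\max_{w\in\mathcal D}\langle w,v\rangle=\sigma$. Put $\tau=\|e^k\|$. Then $\alpha(2-\alpha)\sum_{j<k}t_j^2=1-\tau^2$, and the Cauchy–Schwarz inequality gives

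$$1-\tau\le\langle v,e^0-e^k\rangle\le\alpha\sigma\sum_{j<k}t_j\le\sigma\sqrt{\frac{k\alpha(1-\tau^2)}{2-\alpha}} .$$

If $\tau\le\delta$, this implies the lower bound in (13).

Now let $\theta=1$ and $\alpha<1$. On $\mathrm{Range}(\mathbf A^*)$, consider the convex function $F(e)=\frac12\max_{w\in\mathcal D}\langle w,e\rangle^2$. The vector $t_kw_k$ is a subgradient of $F$ at $e^k$. Put $v^k=(1-\alpha\sigma^2)^kv$. Since $F(e)\ge\sigma^2\|e\|^2/2$, with equality at $v^k$, the vector $\sigma^2v^k$ is a subgradient at $v^k$. Both subgradients have norm at most 1. Monotonicity of the subdifferential therefore yields

$$\|e^{k+1}-v^{k+1}\|^2\le\|e^k-v^k\|^2+4\alpha^2 .$$

Consequently $\|e^k\|\ge(1-\alpha\sigma^2)^k-2\alpha\sqrt k$. Take $k=\lfloor T/\alpha\rfloor$ with $0<T<\ln(1/\delta)/\sigma^2$. As $\alpha\to0$, the right-hand side tends to $\exp(-T\sigma^2)>\delta$. The error norms are nonincreasing, so $k(\delta)>k$ for small $\alpha$.

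Together with the upper bound in (13), this proves $\alpha k(\delta)\to\ln(1/\delta)/\sigma^2$ for each method. Taking the ratio completes the proof. □

**Remark 5.3.** For $\alpha=\theta=1$, (13) gives $1/(3\sigma^2)\le k(1/2)\le2.4/\sigma^2$. So the ratio of worst-case halving times is within a factor 8 of $\mu_Q(1)/\mu_R(1)$. We do not determine its sharp range at $\alpha=1$. These worst-case results also do not predict the counts for particular starting points, such as those tabulated in [15].

## 6. Examples

The examples in this section are analytic and involve no numerical computation.

**Example 6.1** (Sharpness of Theorem 4.1). Consider a system of division algebra type, for instance with $\mathbb K=\mathbb R$ and $\ell=d$. The eigenvector $X_0$ in the proof of Lemma 2.1 belongs to $\mathcal W$. By (10), it meets the equality condition in Theorem 4.1, so the gain is $d$.

For the lower bound, let $v\in\mathbb R^{d+1}$ be a unit vector and $V_1=v^\perp$. Let $V_2$ contain $v$, and choose its orthonormal basis so that $(w_{2s}^Tv)^2=1/d$ for all $s$. Take $p_1=1-\varepsilon$ and $p_2=\varepsilon$. At $\varepsilon=0$, both forms $D_B$ and $D_S$ have the one-dimensional kernel spanned by $vv^T$. First-order perturbation of a simple eigenvalue and (8) give

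$$\gamma_B=\varepsilon+O(\varepsilon^2),\qquad d\gamma_S=(2-1/d)\varepsilon+O(\varepsilon^2).$$

Thus the gain tends to $d^2/(2d-1)$. For $d=4$ this is $16/7$, so orthogonality of the four real rows alone does not explain Corollary 3.2.

**Example 6.2** (An exception at $N=2d$). Let $J_1,\dots,J_7$ be the left multiplications by the imaginary octonion units. They are anticommuting, skew-symmetric, orthogonal matrices of order 8. Let $\Gamma_1,\dots,\Gamma_9$ be the matrices

$$\begin{pmatrix}0&J_a\\-J_a&0\end{pmatrix}\ (1\le a\le7),\qquad\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

These are anticommuting symmetric involutions. The projectors $P_i=(I+\Gamma_i)/2$ define a connected block system with $d=8$ and $N=16$.

For $i\ne j$, we have $P_i\Gamma_jP_i=\mathcal B_i(\Gamma_j)=0$. Hence $\mathcal W\subset\operatorname{span}\{I,\Gamma_1,\dots,\Gamma_9\}$ and (10) holds, so the system is exact. It is not of division algebra type. The nine $P_i$ are linearly independent, whereas the Hermitian $2\times2$ matrices over $\mathbb K$ form a real space of dimension at most 6.

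**Example 6.3** (The identity does not extend to individual runs). Let $\mathbf a_1,\dots,\mathbf a_8$ be a real orthonormal basis of $\mathbb Q^2\cong\mathbb R^8$ with $\mathbf a_i^*\mathbf a_j\ne0$ for all $i,j$. Almost every orthonormal basis has this property. Consider a consistent system with rows $\mathbf a_i^*$.

Almost surely, RK eventually selects the eight real rows $\mathbf a_1,\dots,\mathbf a_8$ in succession, and then its error is zero. In contrast, after a QRK step with row $j$ the error lies in the quaternion line orthogonal to $\mathbf a_j$. A further step with row $i$ multiplies its norm by $|\mathbf a_i^*\mathbf a_j|>0$. So QRK never terminates if $\mathbf e^0$ lies in none of the lines $\mathbf a_i\mathbb Q$, although its mean-square gap is four times that of RK.

**Example 6.4** (Sharpness of Theorem 5.1). Let $\theta=1$. For $\mathbf A=I$, we have $\mu_Q=1/n$ and $\mu_R=1/(4n)$, so the ratio is 4. For $n=1$, let the $\mathbf a_i$ form increasingly fine nets of the unit sphere. Then $\mu_Q=1$ and $\mu_R\to1$.

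For the remaining constant, take $m\ge2$, unit quaternions $\mathbf g_1,\dots,\mathbf g_m$ forming a vector $\mathbf g$, and $0<t<1$. The matrix

$$\mathbf G=\frac{I-t\,\mathbf g\mathbf g^*/m}{1-t/m}$$

is positive definite with unit diagonal. Hence $\mathbf A=\mathbf G^{1/2}$ is nonsingular and has unit rows. If $\mathbf b=\mathbf A\mathbf e$, then

$$\|\mathbf e\|^2=\Big(1-\frac tm\Big)\Big(\|\mathbf b\|^2+\frac{t\,|\mathbf g^*\mathbf b|^2}{(1-t)m}\Big).$$

The maximum of this expression is $1/\mu_Q$ under the constraints $|\mathbf b_i|\le1$, and $1/\mu_R$ under the constraints $|\mathbf b_i|_\infty\le1$. The corresponding maxima of $|\mathbf g^*\mathbf b|$ are $m$ and $\max_{|\mathbf q|=1}\sum_i|\mathbf g_i\mathbf q|_1$. Therefore

$$\lim_{t\to1}\frac{\mu_Q}{\mu_R}=\Big(\max_{|\mathbf q|=1}\frac1m\sum_{i=1}^m|\mathbf g_i\mathbf q|_1\Big)^2 .$$

Choose the $\mathbf g_i$ independently and uniformly, and let $m\to\infty$. The averages are uniformly Lipschitz in $\mathbf q$. By the law of large numbers, they converge almost surely and uniformly to $4\cdot4/(3\pi)$. The ratio thus approaches $256/(9\pi^2)$.

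## 7. Conclusions

We have compared Kaczmarz methods for quaternion linear systems with the same methods on the real counterpart. For consistent systems and fixed sampling probabilities, preserving the structure multiplies the mean-square gap by exactly four. This equals the ratio of the multiplication counts per step, and no orthonormal blocks of four rows can gain more.

The underlying identity has a converse. Among connected block systems of rank greater than twice the block size, it holds for all block orders and all orthonormal bases precisely for matrix equations over the three associative real division algebras.

With relaxed greedy selection, the guaranteed gain can be arbitrarily close to one for redundant systems, but it is at least $256/(9\pi^2)$ when the rows are independent. The sharp range of the ratio of worst-case greedy iteration counts at step size one remains open.
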